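# Indexability of the Stochastic Appointment Scheduling Problem in the Diffusion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single server processes jobs with independent random durations. Their order and appointment times are fixed in advance, so as to minimize a weighted sum of expected idle time and expected delays. It is known that no index gives the optimal order. We prove that the diffusion limit of the problem is exactly indexable. For every horizon and every idle cost, it is optimal to serve jobs in increasing order of variance divided by delay cost. The reason is a rearrangement principle: the expected delays of any schedule can be sorted into increasing order without adding idle time. For $n$ jobs with arbitrary light-tailed distributions, we bound the loss of the index explicitly. For jobs of comparable size, the relative loss vanishes whenever the idle cost $\alpha$ tends to infinity and $\log\alpha=o(n)$. In long sessions it is $O(\alpha^{-1/2})$, and no index has a better rate. Every index that reverses a pair of job types, including the newsvendor index, loses a constant factor.

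## 1. Introduction

Operating rooms, scanners and berths are expensive to leave unused. Their operators therefore book work tightly and accept some delay. This paper asks in what order such work should be booked.

*Problem Statement:* There are $n$ jobs whose durations are independent and have known distributions. A job starts at its appointment time or when its predecessor ends, whichever is later. A unit of idle time costs $\alpha$, and a unit of delay to job $j$ costs $\beta_j$. The *scheduling* problem is to choose appointment times for a given order. The *sequencing* problem is to choose the order as well.

The usual advice is 'least variance first' (LVF). Jafarnia-Jahromi and Jain [9] showed that neither variance nor any other index is optimal in general. They also showed that two-job instances leave the newsvendor index as the only candidate, and they recommended it in place of variance. Their argument uses instances of two and three jobs. This leaves a question: *Is there an optimal index once delays build up over many jobs, and if so, which one?*

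We show that there is one, namely $\operatorname{Var}(X_j)/\beta_j$. The difficult case is that of $\alpha$ comparable to $n$. A busy period then lasts for a fixed fraction of the session, so steady-state formulas do not apply. No formula for the optimal cost is known in this case, even for identical jobs. We compare all orders without computing the cost of any of them.

The contributions are as follows.

- In the Brownian model of the problem, any profile of expected delays can be rearranged increasingly at no cost in idle time (Theorem 4). Hence the variance-to-cost index is exactly optimal in that model (Theorem 5).
- Both statements hold for finitely many jobs up to an explicit error. The durations need not belong to a common family or be stochastically ordered (Theorems 9 and 12).
- The index is essentially unique, and its rate in long sessions is the best possible for any index (Theorem 13).

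Section 2 discusses earlier work, and Section 3 sets up the two models. Section 4 treats sequencing. Section 5 constructs the schedules that prove the rearrangement principle, and Section 6 concludes. Supporting proofs are in Appendix A, and quoted results are in Appendix B.

## 2. Literature Review

**Sequencing.** Weiss [20] and Wang [19] proved that LVF is optimal for two jobs with particular distributions. Kong et al. [11] gave instances where it fails. The newsvendor index was proposed in [14], and non-indexability was proved in [9]. Mak, Rong and Zhang studied ratio rules for job-dependent delay costs as heuristics [12], so we claim only the optimality of the index and not the index itself. They also proved, under a condition, that LVF is optimal in a robust model where an adversary may correlate the durations [13].

The closest work is by de Kemp, Mandjes and Olver [5]. When each slot equals the mean duration of its job, they show that LVF is within a factor 4 of optimal under a dilation ordering, and that it is asymptotically optimal. When appointment times are optimized, they obtain constant factors under distributional assumptions. For that setting they also give an example in which LVF is not asymptotically optimal at a fixed cost ratio. Theorems 12 and 13 determine the order of this loss as a function of the cost ratio.

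**Scheduling.** Algorithms for a fixed order are given in [4, 6]. Constant slots are asymptotically optimal for identical jobs at fixed costs [22]. Armony, Atar and Honnappa [2] introduced a Brownian optimization problem for identical jobs and solved it in the limit of a long horizon. Our Brownian model is the analogue for heterogeneous jobs, and our results hold on every finite horizon.

Several of our tools are borrowed. Comparing sums of order statistics through a maximum principle is the method of Talenti [18], in the form used for Steiner symmetrization in [1]. Here it is applied in the time variable, to a nonlinear equation with a moving absorbing boundary. The points in Section 5.2 form a deterministic particle method in the spirit of [7, 15], and its error is estimated by Lindeberg's replacement argument. We also use Kingman's variance identity [10] and Sakhanenko's coupling [16].

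## 3. Problem Formulation

Let $n\ge2$. Job $j$ has duration $X_j\ge0$ with mean $\mu_j$ and variance $v_j\in(0,\infty)$, and it has delay cost $\beta_j>0$. The durations are independent. An order $\sigma$ serves job $\sigma(i)$ in position $i$, and a schedule is a vector $0=s_1\le\dots\le s_n$. The end times are
$$E_{\sigma(1)}=X_{\sigma(1)},\qquad E_{\sigma(i)}=\max(E_{\sigma(i-1)},s_i)+X_{\sigma(i)}.$$
The delay in position $i$ is $W_i=(E_{\sigma(i-1)}-s_i)^+$, with $W_1=0$. The idle time before it is $I_i=(s_i-E_{\sigma(i-1)})^+$. For $\alpha>0$, set
$$F(\sigma)=\inf_{\mathbf s}\sum_{i=2}^n\mathbb E\big[\alpha I_i+\beta_{\sigma(i)}W_i\big],\qquad F^*=\min_\sigma F(\sigma).$$
When all $\beta_j$ are equal, this is the $l_1$-type objective of [9, 20].

It is convenient to remove the means. Put
$$S_i=\sum_{k\le i}(X_{\sigma(k)}-\mu_{\sigma(k)}),\qquad z_i=s_i-\sum_{k<i}\mu_{\sigma(k)}.$$
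The cumulative idle time $M_i=I_2+\dots+I_i$ and the delay then satisfy
$$M_i=\max\Big(0,\max_{k\le i}(z_k-S_{k-1})\Big),\qquad W_i=M_i-z_i+S_{i-1}.\tag{1}$$
In particular, $\mathbb EW_i=\mathbb EM_i-z_i$.

**Definition 1.** An *index* assigns a real number to each job type, that is, to each pair consisting of a distribution and a delay cost. It may depend on $n$ and $\alpha$. An order is *valid* for the index if the index is nondecreasing along it. The *variance-to-cost index* is $\mathcal I^*_j=v_j/\beta_j$.

**Assumption 2.** There is $\tau>0$ such that, for every $j$,
$$\mathbb E\big[|X_j-\mu_j|^3e^{|X_j-\mu_j|/\tau}\big]\le\tau v_j.$$

Every distribution with a finite exponential moment satisfies this for some $\tau$. The assumption implies $v_j\le\tau^2$. Heavier tails are discussed in Remark 10.

In the *Brownian model*, a standard Brownian motion $B$ on $[0,T]$ replaces the walk $S$. A schedule is a step function $z:[0,T)\to\mathbb R$. Step functions are always right-continuous with finitely many pieces. In analogy with (1), define
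$$M_z(t)=\max\Big(0,\sup_{t'\le t}(z(t')-B_{t'})\Big),\qquad \Lambda_z(t)=\mathbb EM_z(t),\qquad a_z(t)=\Lambda_z(t)-z(t).$$
Thus $a_z(t)\ge0$ is the expected delay at position $t$, and $\Lambda_z(T):=\Lambda_z(T-)$ is the expected total idle time. For a positive step function $m$, the density of delay cost, let
$$J(m)=\inf_z\Big\{\alpha\Lambda_z(T)+\int_0^Tm(t)a_z(t)\,dt\Big\}.$$

Position is measured by accumulated variance. Given an order $\sigma$, put $t_i=\sum_{k\le i}v_{\sigma(k)}$ and $T=t_n$, and let
$$m^\sigma(t)=\beta_{\sigma(i)}/v_{\sigma(i)}\qquad\text{for }t\in[t_{i-1},t_i).$$

**Example 3.** Replace each job by $N$ consecutive independent copies, and replace $\alpha$ by $N\alpha$. By Brownian scaling, this multiplies $J(m^\sigma)$ by $N^{3/2}$. Under Assumption 2, Theorem 9(i) shows that the true optimal cost of this order is $N^{3/2}J(m^\sigma)+O(N\log N)$. The Brownian model is therefore the diffusion limit of the original one.

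For a bounded measurable $f$ on $[0,T)$, its increasing rearrangement is
$$f^\uparrow(t)=\inf\{y:|\{f\le y\}|>t\},$$
where $|\cdot|$ is Lebesgue measure. Its decreasing rearrangement is $f^\downarrow=-(-f)^\uparrow$. These operations preserve pointwise inequalities and commute with adding constants.

Throughout, $Z$ is a standard normal variable. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 4. Sequencing Problem

### 4.1 Indexability

The central result involves no costs at all. It says that small delays are obtained most cheaply at the beginning of the session.

**Theorem 4 (rearrangement principle).** *For every Brownian schedule $z$ and every $\varepsilon>0$, there is a Brownian schedule $z^*$ such that*
$$\Lambda_{z^*}(T)\le\Lambda_z(T)+\varepsilon\qquad\text{and}\qquad a_{z^*}\le a_z^\uparrow+\varepsilon\ \text{ on }[0,T).$$

The proof is given in Section 5.

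**Theorem 5 (exact indexability).** *Let $\alpha,T>0$, and let $m$ be a positive step function on $[0,T)$.*

*(i) We have $J(m^\downarrow)\le J(m)$. In particular, every order that is valid for $\mathcal I^*$ minimizes $J(m^\sigma)$. It remains optimal if the intervals of the jobs may be cut into pieces and interleaved.*

*(ii) If $m(0)<\max m$, then $J(m^\downarrow)<J(m)$.*

*Proof.* Take any $z$, and let $z^*$ be given by Theorem 4. By the Hardy–Littlewood inequality (Appendix B),
$$\alpha\Lambda_{z^*}(T)+\int m^\downarrow a_{z^*}\le\alpha\Lambda_z(T)+\int m\,a_z+\varepsilon\Big(\alpha+\int m\Big).$$
Let $\varepsilon\to0$ and take the infimum over $z$. If $\pi$ is valid for $\mathcal I^*$, then $m^\pi=(m^\sigma)^\downarrow$ for every $\sigma$. This proves (i). Part (ii) is proved in Appendix A. ∎

Three lemmas carry these results to finitely many jobs. Their proofs are in Appendix A. The first allows us to ignore the constraints on $\mathbf s$.

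**Lemma 6.** *Fix an order and any $z\in\mathbb R^n$, and define $M_i$ by (1). There is a schedule whose expected total idle time is at most $\mathbb EM_n$ and whose $i$th expected delay is at most $\mathbb EM_i-z_i$ for every $i$.*

**Lemma 7.** *Let $0=t_0<\dots<t_K=T$, and let $\zeta_1,\dots,\zeta_K$ be integrable random variables on the same space as $B$. Fix $r\ge0$ and put*
$$\rho=\max_k\sup_{t\in[t_{k-1},t_k]}|\zeta_k-B_t|,\qquad\eta=\mathbb E(\rho-r)^+.$$
*For a vector $(z_k)$, write $\Lambda_k=\mathbb E\max(0,\max_{i\le k}(z_i-\zeta_i))$.*

*(i) For every Brownian schedule $z(\cdot)$, there is a vector with $\Lambda_K\le\Lambda_z(T)+\eta$ and $\Lambda_k-z_k\le a_z(t)+r+\eta$ for all $k$ and all $t\in[t_{k-1},t_k)$.*

*(ii) For every vector, there is a Brownian schedule with $\Lambda_z(T)\le\Lambda_K+\eta$ and $a_z(t)\le\Lambda_k-z_k+r+\eta$ for all $k$ and all $t\in[t_{k-1},t_k)$.*

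**Lemma 8.** *Let Assumption 2 hold, and fix an order and $\theta\in(0,1]$. In Lemma 7, take $K=n$, $\zeta_k=S_{k-1}$ and $t_k=\operatorname{Var}S_k$. There are a coupling and a number $0\le r\le C\tau\log(n/\theta)$ for which $\eta\le C\tau\theta$, where $C$ is absolute.*

**Theorem 9.** *Let Assumption 2 hold. Put $\beta_\Sigma=\sum_j\beta_j$ and*
$$\mathcal E=\tau\beta_\Sigma\log\big(n+n\alpha/\beta_\Sigma\big).$$
*The following hold with an absolute constant $C$.*

*(i) For every order $\sigma$, we have $|F(\sigma)-J(m^\sigma)|\le C\mathcal E$.*

*(ii) If $\pi$ is valid for $\mathcal I^*$, then $F(\pi)\le F^*+C\mathcal E$.*

*(iii) Suppose some order and schedule have expected total idle time $\ell$ and give each job $j$ an expected delay of at most $d_j$. Reorder the jobs by nondecreasing $d_j$. For every $\theta\in(0,1]$, the new order has a schedule with expected total idle time at most $\ell+C\tau\theta$ and expected delays at most $d_j+C\tau\log(n/\theta)$.*

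*Proof.* The integral of $m^\sigma$ over the $i$th interval is $\beta_{\sigma(i)}$. Lemmas 6 and 7 therefore give
$$|F(\sigma)-J(m^\sigma)|\le\alpha\eta+\beta_\Sigma(r+\eta).\tag{2}$$
Lemma 8 with $\theta=\min(1,\beta_\Sigma/\alpha)$ proves (i). Part (ii) follows from (i) and Theorem 5(i).

For (iii), let $d(\cdot)$ equal $d_j$ on the interval of job $j$ in the original order. Lemmas 7(ii) and 8 give a Brownian schedule with idle time at most $\ell+\eta$ and delay profile at most $d+r+\eta$. Apply Theorem 4 with $\varepsilon=\tau\theta$. The function $d^\uparrow$ equals $d_j$ on the interval of job $j$ in the new order. Lemmas 8, 7(i) and 6, applied to that order, give the required schedule. ∎

Part (iii) covers models with a service-level constraint for each job. Up to the stated error, jobs with tighter delay targets should go first, whatever their distributions.

**Remark 10.** Suppose only that the durations have finite moments of some order $p>2$. Theorem B.1(ii), together with the moments of the Brownian maximum on each interval, gives $\mathbb E\rho\le C_p(\sum_j\mathbb E|X_j-\mu_j|^p)^{1/p}$. By (2) with $r=0$, parts (i) and (ii) hold with error
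$$C_p(\alpha+\beta_\Sigma)\Big(\sum_j\mathbb E|X_j-\mu_j|^p\Big)^{1/p}.$$
This is $o(N^{3/2})$ in Example 3. In particular, lognormal durations are covered in that regime.

### 4.2 Bounds on the optimal cost

To turn the additive error into a relative one, we consider jobs of comparable size. For $L\ge1$, let $\mathcal K_L$ be the class of job types that satisfy Assumption 2 with $\tau=L$ and have $v_j\ge1/L$ and $1/L\le\beta_j\le L$. Constants in this subsection depend only on $L$.

**Proposition 11.** *Let all jobs lie in $\mathcal K_L$, and let $\pi$ be valid for $\mathcal I^*$. For $\alpha\ge\alpha_0(L)$,*
$$\sum_j\sqrt{2\alpha\beta_jv_j}-C(n+\alpha\sqrt n)\le F^*\le F(\pi)\le\sum_j\sqrt{2\alpha\beta_jv_j}.$$

The proof is in Appendix A. The two bounds agree to first order only when $1\ll\alpha\ll n$. For larger $\alpha$, the next theorem relies on the rearrangement principle.

**Theorem 12.** *Let all jobs lie in $\mathcal K_L$, let $\alpha\ge2$, and let $\pi$ be valid for $\mathcal I^*$. Then*
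$$\frac{F(\pi)-F^*}{F(\pi)}\le C\,\varepsilon(\alpha,n),\qquad
\varepsilon(\alpha,n)=\begin{cases}1/\sqrt\alpha,&\alpha\le\sqrt n,\\ \log\alpha/\sqrt\alpha,&\sqrt n<\alpha\le n,\\ \log\alpha/\sqrt{n\log(e\alpha/n)},&\alpha>n.\end{cases}$$
*In particular, $F(\pi)/F^*\to1$, uniformly over such instances, whenever $\alpha\to\infty$ and $\log\alpha=o(n)$.*

*Proof.* The left side is at most 1. We may therefore assume that $\varepsilon(\alpha,n)$ is below any prescribed constant.

Suppose first that $\alpha\le n$, so that $\alpha$ is large. The optimal cost is nondecreasing in $\alpha$. Proposition 11 at idle cost $\kappa\alpha$, with $\kappa<1$, gives
$$F^*\ge n\sqrt\alpha\,(c\sqrt\kappa-C\kappa)-Cn.$$
A small fixed $\kappa$ yields $F^*\ge cn\sqrt\alpha$. If $\alpha\le\sqrt n$, Proposition 11 gives $F(\pi)-F^*\le Cn$. If $\alpha>\sqrt n$, Theorem 9(ii) gives $F(\pi)-F^*\le Cn\log\alpha$. This proves the first two cases.

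Now let $\alpha>n$ and put $\kappa^2=\frac14\log(e\alpha/n)$. We have $T\ge n/L$ and $m^\pi\ge L^{-3}$. Consider any Brownian schedule. If $a_z\ge\kappa\sqrt T$ on $[T/2,T)$, its cost is at least $c\kappa n^{3/2}$. Otherwise $z(t)\ge-a_z(t)>-\kappa\sqrt T$ for some $t\ge T/2$. Since $\mathbb E(Z-x)^+\ge ce^{-x^2}$ for $x\ge0$,
$$\alpha\Lambda_z(T)\ge\alpha\,\mathbb E\big(\sqrt{T/2}\,Z-\kappa\sqrt T\big)^+\ge c\alpha\sqrt T e^{-2\kappa^2}\ge cn\sqrt\alpha\ge c\kappa n^{3/2}.$$
Thus $J(m^\pi)\ge c\kappa n^{3/2}$. Here $\mathcal E\le Cn\log\alpha$, so Theorem 9(i) and (ii) give the third case.

For the last statement, note that $n\to\infty$. In the third case, $\varepsilon\le2\log n/\sqrt n$ if $\alpha\le n^2$, and $\varepsilon\le\sqrt{2\log\alpha/n}$ otherwise. ∎

### 4.3 Comparison with other indices

**Theorem 13.** *(i) Fix two job types that satisfy Assumption 2 and have different values of $\mathcal I^*$. Take $n/2$ jobs of each type and $\alpha=n$. Let $\sigma$ serve all jobs with the larger value first. Then $F(\sigma)/F^*$ tends to a limit greater than 1.*

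*(ii) Take $n/2$ Bernoulli$(1/3)$ jobs and $n/2$ Bernoulli$(2/3)$ jobs, with all $\beta_j=1$. If $\alpha$ is large enough and $n\ge n_0(\alpha)$, every index has a valid order $\sigma$ with*
$$F(\sigma)\ge\Big(1+\frac1{9\sqrt\alpha}\Big)F^*.$$

*Proof.* In (i), Theorem 9 and Brownian scaling show that the ratio tends to $J(m)/J(m^\downarrow)$ with idle cost 1. Here $m$ is a fixed step function that takes its smaller value first. Theorem 5(ii) applies. Part (ii) is proved in Appendix A. ∎

By (i), an asymptotically optimal index must agree with every strict comparison made by $\mathcal I^*$. The jobs in (ii) lie in $\mathcal K_5$, so no index improves on the first rate in Theorem 12.

**Example 14.** With $\beta=1$, the newsvendor index is $\min_s\mathbb E[\alpha(s-X)^++(X-s)^+]$. For a Bernoulli$(q)$ job it equals $\min(q,\alpha(1-q))$. When $\alpha\ge9$, it puts $q=1/2$ before $q=9/10$, although the variances are $0.25$ and $0.09$. By Theorem 13(i), it loses a constant factor. The index selected by two-job instances is thus the wrong one in the diffusion limit.

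**Example 15.** The condition $\log\alpha=o(n)$ cannot be weakened to $\log\alpha=O(n)$. Take the jobs of Theorem 13(ii) and $\alpha=n3^n$. All durations vanish with probability at least $3^{-n}$, so a schedule pays at least $ns_n$ for idle time. Compared with $\mathbf s=0$, it saves at most $ns_n$ in delay. Hence $\mathbf s=0$ is optimal, and $F(\sigma)=\sum_i(n-i)\mu_{\sigma(i)}$. Both orders that keep the two types separate are valid for $\mathcal I^*$, and the ratio of their costs tends to $7/5$.

## 5. Scheduling Problem

We now construct the schedule in Theorem 4. This paragraph is only motivation. Consider the jobs booked up to position $t$, and label each clock time by the expected work $a$ that remains from them at that time. Let $u(t,a)$ be the odds that they are all finished by then. In these variables, the heat equation formally becomes
$$\partial_tu=\tfrac12\,\partial_a^2\frac{u}{1+u}.$$
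An appointment with expected delay $a_0$ deletes the part of $u$ on $\{a>a_0\}$, and the deleted mass is the expected idle time. We prove an exact rearrangement inequality for a discrete form of this process. We then show that the discrete process approximates the Brownian model uniformly over schedules.

### 5.1 A deterministic recursion

Let $p(x)=x/(1+x)$ and $(\Delta f)_j=f_{j-1}-2f_j+f_{j+1}$. For a nonnegative, finitely supported sequence $u=(u_j)_{j\ge1}$, adopt the convention $p(u_0)=1$ and define
$$(Pu)_j=u_j+\tfrac12(\Delta p(u))_j=\frac{u_j^2}{1+u_j}+\tfrac12p(u_{j-1})+\tfrac12p(u_{j+1}).\tag{3}$$
Each term on the right is a nondecreasing function of a single coordinate.

Given nonnegative integers $\mathbf N=(N_1,\dots,N_K)$, set
$$u^0=0,\qquad u^k_j=(Pu^{k-1})_j\,\mathbf 1\{j\le N_k\}.$$
The mass deleted at site $j$ and the total deleted mass are
$$\kappa_j=\sum_{k:N_k<j}(Pu^{k-1})_j,\qquad\Phi(\mathbf N)=\sum_{j\ge1}\kappa_j.$$
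Only finitely many $\kappa_j$ are nonzero.

**Proposition 16.** *If $\mathbf N^\uparrow$ is the nondecreasing rearrangement of $\mathbf N$, then $\Phi(\mathbf N^\uparrow)\le\Phi(\mathbf N)$.*

*Proof.* Write $\bar u^k$ and $\bar\kappa_j$ for the quantities generated by $\mathbf N^\uparrow$. Put $e_j=\kappa_j-\bar\kappa_j$ and $k_j=\#\{k:N_k<j\}$. The numbers $k_j$ are nondecreasing in $j$.

*Step 1: the sorted sequence.* Under $\mathbf N^\uparrow$, site $j$ is emptied exactly at steps $1,\dots,k_j$. Hence $\bar u^l_j=0$ for $l\le k_j$. Summing the recursion gives
$$\bar u^l_j+\bar\kappa_j=\tfrac12\sum_{i=0}^{l-1}(\Delta p(\bar u^i))_j\qquad(k_j\le l\le K).\tag{4}$$

*Step 2: order statistics.* For each $j$ separately, sort $u^0_j,\dots,u^K_j$ as $\tilde u^0_j\le\dots\le\tilde u^K_j$. At least $k_j+1$ of these numbers vanish, so $\tilde u^l_j=0$ for $l\le k_j$.

Fix $j$ and $l$. Let $A\subseteq\{1,\dots,K\}$ index the $l$ smallest of $u^1_j,\dots,u^K_j$. Since $u^0_j=0$,
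$$\sum_{i=1}^l\tilde u^i_j+\kappa_j=\sum_{k\in A}u^k_j+\kappa_j\ge\sum_{k\in A}(Pu^{k-1})_j\ge\sum_{i=0}^{l-1}(P\tilde u^i)_j.$$
For the last inequality, treat the three terms on the right of (3) separately. Each is summed over $l$ distinct times, so its sum is at least the sum of its $l$ smallest values. Cancelling common terms gives
$$\tilde u^l_j+\kappa_j\ge\tfrac12\sum_{i=0}^{l-1}(\Delta p(\tilde u^i))_j.\tag{5}$$

*Step 3: the difference.* Define
$$D^l_j=\sum_{i=0}^{l-1}\big(p(\tilde u^i_j)-p(\bar u^i_j)\big),\qquad D^l_0=0.$$
Then $D^l_j=0$ for $l\le k_j$. Subtracting (4) from (5),
$$\tilde u^l_j-\bar u^l_j\ge\tfrac12(\Delta D^l)_j-e_j\qquad(k_j\le l\le K).$$
At $l=k_j$ the left side vanishes, and so do $D^l_j$ and $D^l_{j+1}$. Therefore
$$2e_j\ge D^{k_j}_{j-1}.\tag{6}$$
Moreover, $p(x)-p(y)=(x-y)/((1+x)(1+y))$. Hence there are numbers $c^l_j\in(0,1]$ with
$$D^{l+1}_j\ge D^l_j+c^l_j\Big(\tfrac12(\Delta D^l)_j-e_j\Big)\qquad(k_j\le l<K).\tag{7}$$

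*Step 4: a maximum principle.* Define $y_0=y_1=0$ and $(\Delta y)_j=2e_j$ for $j\ge1$. We claim that $y_j/j$ is nondecreasing for $j\ge1$.

Suppose this holds up to $j$, and let $\theta=y_j/j$. For $0\le i\le j$ and $0\le l\le k_j$, put
$$Y^l_i=D^l_i+\theta i-y_i.$$
We show by induction on $l$ that all these numbers are nonnegative. Clearly $Y^l_0=0$. If $i\ge1$ and $l\le k_i$, then $Y^l_i=\theta i-y_i\ge0$. This covers $l=0$, and it also covers $i=j$. In the remaining cases, $1\le i<j$ and $l-1\ge k_i$. Then (7), with $c=c^{l-1}_i$, gives
$$Y^l_i\ge(1-c)Y^{l-1}_i+\tfrac c2\big(Y^{l-1}_{i-1}+Y^{l-1}_{i+1}\big)\ge0.$$

In particular, $D^{k_j}_{j-1}\ge y_{j-1}-\theta(j-1)$. By (6),
$$y_{j+1}=2y_j-y_{j-1}+2e_j\ge2\theta j-\theta(j-1)=\theta(j+1).$$
This proves the claim. Since $y_1=0$, it follows that
$$2\sum_{i\le j}e_i=y_{j+1}-y_j\ge y_j/j\ge0$$
for every $j$. Taking $j$ large completes the proof. ∎

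### 5.2 Consistency of the recursion

Let $h=\sqrt{T/K}$ and $t_k=kh^2$. Represent a state $u$ by points $x_0>x_1>\cdots$ with
$$x_{j-1}-x_j=h(1+u_j),$$
starting from $x_j=-jh$. Step $k$ consists of two operations.

- *Move.* Each $x_j$, $j\ge0$, increases by $hw_j/2$, where $w_j=p(u_j)-p(u_{j+1})$. This replaces $u$ by $Pu$.
- *Cut.* Put $z_k=x_{N_k}$, and reset $x_j=z_k-(j-N_k)h$ for $j>N_k$. This deletes $u_j$ for $j>N_k$.

By (3), both operations keep $u_j$ nonincreasing in $j$. Thus $w_j\ge0$ and $\sum_jw_j=1$.

To a configuration we attach the function
$$g(x)=x+\sum_{j\ge0}\min\big((x_j-x)^+,h\big).$$
Its slope is 0 on the non-overlapping intervals $[x_j-h,x_j]$ and 1 elsewhere. A cut replaces $g(x)$ by $g(\max(x,z_k))$. The value $g(-\infty)$ equals $x_j+jh$ for large $j$. It is unchanged by a move, and a cut increases it by $h$ times the deleted mass. If $g_k$ denotes the function after step $k$, then
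$$g_0(x)=x^+,\qquad g_k(z_k)=z_k+hN_k,\qquad g_K(z_K)=h\Phi(\mathbf N).\tag{8}$$

The Brownian counterpart of $g_k$, for a vector $z$, is
$$\gamma_k(x)=\mathbb E\max\Big(0,\ x-B_{t_k},\ \max_{i\le k}(z_i-B_{t_i})\Big).$$
It is nondecreasing in each $z_i$ and satisfies
$$\gamma_0(x)=x^+,\qquad\gamma_k(x)=\mathbb E\gamma_{k-1}\big(\max(x,z_k)-hZ\big).$$
Also $\gamma_k(z_k)=\Lambda_k$, in the notation of Lemma 7 with $\zeta_k=B_{t_k}$.

**Lemma 17.** *Take any $\mathbf N$, and let $z$ be its vector of cut positions. For all $k\le K$,*
$$\sup_x|g_k(x)-\gamma_k(x)|\le\varepsilon_h:=C(Th)^{1/3},$$
*where $C$ is absolute.*

*Proof.* Let $U$ be $\delta$ times a variable with a fixed smooth density supported in $[0,1]$. For a configuration with function $g$, put $G(x)=\mathbb Eg(x+U)$. Let $\widehat G$ be the same function after a move. We first show that
$$|\widehat G(x)-\mathbb EG(x-hZ)|\le Ch^3/\delta^2.\tag{9}$$

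Fix $x$. Let $f$ be the distribution function of $x+U+hU'$, where $U'$ is independent and uniform on $[0,1]$. Then
$$G(x)=x+\mathbb EU+h\sum_{j\ge0}f(x_j),\qquad G''(x)=h\sum_{j\ge0}f''(x_j).$$
These sums have finitely many nonzero terms, and $\|f''\|_\infty+\|f'''\|_1\le C/\delta^2$. Taylor's formula and $\sum_jw_j^2\le1$ give
$$\widehat G(x)-G(x)=\frac{h^2}2\sum_{j\ge0}w_jf'(x_j)+O(h^3/\delta^2).$$

We have $1-p(u_0)=0$ and $1-p(u_j)=h/(x_{j-1}-x_j)$ for $j\ge1$. Summation by parts therefore gives
$$\sum_{j\ge0}w_jf'(x_j)=h\sum_{j\ge1}\frac{f'(x_{j-1})-f'(x_j)}{x_{j-1}-x_j}=G''(x)+O(h/\delta^2).$$
The last step holds because the $j$th quotient differs from $f''(x_{j-1})$ by at most $\int_{x_j}^{x_{j-1}}|f'''|$.

On the other hand, $g$ is 1-Lipschitz, so $\|G'''\|_\infty\le C/\delta^2$. Hence
$$\mathbb EG(x-hZ)=G(x)+\frac{h^2}2G''(x)+O(h^3/\delta^2),$$
and (9) follows.

Let $G_k(x)=\mathbb Eg_k(x+U)$. Since $\max(x+U,z_k)\le\max(x,z_k)+U$, inequality (9) gives
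$$G_k(x)\le\mathbb EG_{k-1}\big(\max(x,z_k)-hZ\big)+Ch^3/\delta^2.$$
Also $G_0\le\gamma_0+\delta$. By induction,
$$g_k\le G_k\le\gamma_k+\delta+Ckh^3/\delta^2.$$
The same argument with $-U$ in place of $U$ gives $g_k\ge\gamma_k-\delta-Ckh^3/\delta^2$. Since $kh^3\le Th$, the choice $\delta=(Th)^{1/3}$ finishes the proof. ∎

*Proof of Theorem 4.* Use Lemma 7 with $t_k=kh^2$, $\zeta_k=B_{t_k}$ and $r=0$. By continuity of $B$ and dominated convergence, $\eta\to0$ as $K\to\infty$. Part (i) of that lemma turns the given schedule into a vector $(z_k)$ whose functions $\gamma_k$ satisfy
$$\gamma_K(z_K)\le\Lambda_z(T)+\eta,\qquad\gamma_k(z_k)-z_k\le a_z(t)+\eta\quad(t_{k-1}\le t<t_k).$$

Run the recursion, choosing $N_k$ after the $k$th move as the least $j$ with $x_j\le z_k$. The cut positions $z'_k$ satisfy $z'_k\le z_k$. Lemma 17 and monotonicity in the vector therefore give $g_k\le\gamma_k+\varepsilon_h$. By (8),
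$$h\Phi(\mathbf N)=g_K(z'_K)\le g_K(z_K)\le\Lambda_z(T)+\eta+\varepsilon_h.$$
After step $k$, we have $x_j\ge z_k+h$ for all $j\le N_k-2$. Hence
$$h(N_k-1)\le g_k(z_k)-z_k\le a_z(t)+\eta+\varepsilon_h\qquad(t_{k-1}\le t<t_k).$$
The intervals have equal length, so rearranging both sides gives
$$hN^\uparrow_k\le a_z^\uparrow(t)+h+\eta+\varepsilon_h\qquad(t_{k-1}\le t<t_k).$$

Now run the recursion with $\mathbf N^\uparrow$. Let $(z^*_k)$ be its cut positions, and let $\Lambda^*_k$ be the corresponding quantities in Lemma 7. By (8), Lemma 17 and Proposition 16,
$$\Lambda^*_k-z^*_k\le hN^\uparrow_k+\varepsilon_h,\qquad\Lambda^*_K\le h\Phi(\mathbf N^\uparrow)+\varepsilon_h\le h\Phi(\mathbf N)+\varepsilon_h.$$
Lemma 7(ii) converts this vector into a Brownian schedule. Both errors in the theorem are at most $h+2\eta+2\varepsilon_h$, which tends to zero as $K\to\infty$. ∎

## 6. Conclusions

Appointment sequencing has no optimal index, but its diffusion limit does. Expected delays should increase through the session, and the smallest delays should go to the jobs with the highest delay cost per unit of variance. With equal delay costs, this rule is LVF. For light-tailed jobs of comparable size in long sessions, the worst-case loss from using an index is of order $\alpha^{-1/2}$, and the variance-to-cost index attains that order.

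Exact optimality has been proved here only in the Brownian model. The question in [9] of exact indexability for finitely many exponential jobs is not settled by our results. We have not treated the $l_2$-type objective or overtime beyond a fixed closing time. We also do not know whether the logarithmic factors in Theorem 12 can be removed when $\alpha$ grows polynomially in $n$.

## Appendix A. Proofs

**Proof of Lemma 6.** Let $s_i=z_i+\sum_{k<i}\mu_{\sigma(k)}$. Use the schedule $s'_1=0$, $s'_i=\max(0,s_2,\dots,s_i)$. Since durations are nonnegative, position $i$ starts at
$$\max\Big(0,\max_{2\le k\le i}(z_k-S_{k-1})\Big)+\sum_{k<i}X_{\sigma(k)}\le M_i+\sum_{k<i}X_{\sigma(k)}.$$
This bounds the idle time. It also bounds the delays for $i\ge2$, because $s'_i\ge s_i$. Finally, $W_1=0\le M_1-z_1$. ∎

**Proof of Lemma 7.** (i) Let $z_k$ be the maximum of $z(\cdot)$ on $[t_{k-1},t_k)$, minus $r$. Evaluating at a point where the $i$th maximum is attained gives
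$$z_i-\zeta_i\le M_z(t_i-)+(\rho-r)^+.$$
This proves the bound on $\Lambda_K$.

For $t\in[t_{k-1},t_k)$, we have $z_k\ge z(t)-r$ and $-\zeta_k\le-B_t+\rho\le M_z(t)-z(t)+\rho$. Treating the term $i=k$ separately from the others,
$$\max\Big(0,\max_{i\le k}(z_i-\zeta_i)\Big)-z_k\le M_z(t)-z(t)+r+(\rho-r)^+.$$
Take expectations.

(ii) Put $z(t)=z_k-r$ on $[t_{k-1},t_k)$. On that interval,
$$M_z(t)\le\max\Big(0,\max_{i\le k}(z_i-\zeta_i)\Big)+(\rho-r)^+.$$
Both claims follow by taking expectations. ∎

**Proof of Lemma 8.** Apply Theorem B.1(i), and join the Gaussian partial sums by independent Brownian bridges to obtain $B$. Since $T\le n\tau^2$,
$$\mathbb P\big(\max_k|S_k-B_{t_k}|>x\big)\le(1+\sqrt n)e^{-cx/\tau}.$$
Each interval has length at most $\tau^2$. By the reflection principle, the probability that $|B_t-B_{t_{k-1}}|$ exceeds $x$ on the $k$th interval is at most $2e^{-x^2/(2\tau^2)}\le4e^{-x/\tau}$. Hence $\mathbb P(\rho>x)\le6ne^{-x/(C_0\tau)}$ for an absolute constant $C_0$. Integrating from $r=C_0\tau\log(n/\theta)$ gives $\eta\le6C_0\tau\theta$. ∎

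**Proof of Theorem 5(ii).** Let $m_0=m(0)$ and $m_1=\max m$. Let $z$ have cost at most $J(m)+\varepsilon$, where $\varepsilon\le1$, and write $a=a_z$. We choose small constants $b$, $\delta$ and $\varepsilon$, in that order and independently of $z$.

*Small delays are rare.* Suppose that $t'\ge t+b^2$ and $a(t')\le3b$. We have
$$M_z(t')-M_z(t)\ge\big(z(t')-B_{t'}-M_z(t)\big)^+.$$
Condition on $B_{t'}-B_t$ and apply Jensen's inequality. Since $z(t')-\Lambda_z(t)\ge-a(t')$, this gives
$$\Lambda_z(t')-\Lambda_z(t)\ge b\,\mathbb E(Z-3)^+.$$
A maximal $b^2$-separated subset of $\{a\le3b\}$ has at least $|\{a\le3b\}|/(2b^2)$ points. Also $\Lambda_z(T)\le(J(m)+1)/\alpha$. Therefore $|\{a\le3b\}|\le Cb$ for $b\le1$. Fix $b$ so that this is at most half of $|\{m=m_1\}|$.

*Early delays are small.* Take $\delta\le|\{m=m_1\}|$ with $m=m_0$ on $[0,\delta)$. Put $\bar z=\max(0,\max_{[0,\delta)}z)$ and $R=\sup_{t\le\delta}|B_t|$. Replace $z$ by $\max(z,\bar z-b)$ on $[0,\delta)$.

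On that interval, the new expected delay is at most $b+\mathbb ER$. For $t\ge\delta$ we have $M_z(t)\ge\bar z-R$, so $M_z(t)$ increases by at most $(2R-b)^+$. The modified schedule costs at least $J(m)$. Hence
$$m_0\int_0^\delta a\le m_0\delta(b+\mathbb ER)+\Big(\alpha+\int m\Big)\mathbb E(2R-b)^++\varepsilon.$$
As $\delta\to0$, we have $\mathbb ER\to0$ and $\mathbb E(2R-b)^+=o(\delta)$. Fix $\delta$ so that $\int_0^\delta a\le\frac32b\delta$ for all small $\varepsilon$. Then $a\le2b$ on a subset $A_0$ of $[0,\delta)$ of measure $\delta/4$.

*An exchange.* By the first step, $a>3b$ on a subset $A_1$ of $\{m=m_1\}$ of measure $\delta/4$. Exchanging the values of $m$ on $A_0$ and $A_1$ does not change $m^\downarrow$. The Hardy–Littlewood inequality gives
$$\int m^\downarrow a^\uparrow\le\int ma-(m_1-m_0)b\delta/4.$$
By Theorem 4, $J(m^\downarrow)\le J(m)+\varepsilon-(m_1-m_0)b\delta/4$. Let $\varepsilon\to0$. ∎

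**Proof of Proposition 11.** In each part, number the jobs in the order of service. Put $\xi_i=X_i-\mu_i$ and $d_i=z_{i+1}-z_i$, with $z_1=0$. Then $W_{i+1}$ and $I_{i+1}$ are the positive and negative parts of $W_i+\xi_i-d_i$. Taking variances,
$$\operatorname{Var}W_{i+1}+2\,\mathbb EW_{i+1}\,\mathbb EI_{i+1}\le\operatorname{Var}W_i+v_i.\tag{10}$$

*Upper bound.* In the order $\pi$, the numbers $a_i=\sqrt{\alpha v_i/(2\beta_i)}$ are nondecreasing. Choose the real numbers $d_i$ successively so that $\mathbb EW_{i+1}=a_i$. This is allowed by Lemma 6. By (10) and summation by parts,
$$\sum_{i<n}\mathbb EI_{i+1}\le\sum_{i<n}\frac{v_i+\operatorname{Var}W_i-\operatorname{Var}W_{i+1}}{2a_i}\le\sum_{i<n}\frac{v_i}{2a_i}.$$
Also $\mathbb EW_i\le a_i$. The cost is therefore at most
$$\sum_i\Big(\frac{\alpha v_i}{2a_i}+\beta_ia_i\Big)=\sum_i\sqrt{2\alpha\beta_iv_i}.$$

*Lower bound.* Take any order and schedule. Put
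$$\vartheta_i=\sqrt{2\beta_i/(\alpha v_i)},\qquad\theta_i=\vartheta_i(1-L\vartheta_i),\qquad b_i=\alpha\theta_i.$$
For $\alpha\ge\alpha_0(L)$, we have $L\vartheta_i\le1/2$. Taylor's formula and Assumption 2 give
$$\mathbb Ee^{\theta_i\xi_i}\le1+\tfrac12\theta_i^2v_i(1+L\theta_i)\le e^{\beta_i/\alpha}.$$
Define
$$H_i(y)=-\alpha\log\mathbb E\exp\big(-(y-b_i\xi_i)^+/\alpha\big).$$
The preceding bound and Jensen's inequality show that
$$y-\beta_i\le H_i(y)\le y+\mathbb E(b_i\xi_i-y)^+.\tag{11}$$

Let $V_0$ be exponential with mean $\alpha$ and independent of the jobs. Put $V_i=H_i(V_{i-1}+b_i\xi_i)$. If $V_{i-1}$ is exponential with mean $\alpha$, then $V_{i-1}+b_i\xi_i$ has the continuous tail function $e^{-H_i(y)/\alpha}$. By induction, every $V_i$ is exponential with mean $\alpha$.

We have $\mathbb E(x-V_{i-1})^+\le x^2/(2\alpha)$ for all real $x$. Hence (11) gives
$$\mathbb E\big[\,|V_i-V_{i-1}-b_i\xi_i|\ \big|\ \xi_i\big]\le\beta_i+\frac{b_i^2}{2\alpha}(v_i+\xi_i^2)\le C(1+\xi_i^2).$$
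It follows that
$$\mathbb E[V_i\xi_i]\ge b_iv_i-C\ge\sqrt{2\alpha\beta_iv_i}-C.$$

Next, $W_{i+1}\ge W_i+\xi_i-d_i$, and $\xi_i$ is independent of $W_i$. The left inequality in (11) therefore gives
$$\mathbb E[V_iW_{i+1}]\ge\mathbb E[V_{i-1}W_i]-\beta_i\mathbb EW_i+\mathbb E[V_i\xi_i]-\alpha d_i.$$
Sum over $i<n$. The expected total idle time is $\sum_{i<n}d_i+\mathbb EW_n$, so the cost is at least
$$\sum_{i<n}\mathbb E[V_i\xi_i]-\operatorname{Cov}(V_{n-1},W_n).$$
By (10), $\operatorname{Var}W_n\le T$, so the covariance is at most $\alpha\sqrt T\le C\alpha\sqrt n$. The missing term $\sqrt{2\alpha\beta_nv_n}$ is absorbed in the same error. ∎

**Proof of Theorem 13(ii).** Both types have variance $v=2/9$. Every index has a valid order $\sigma$ that serves each type in one block. We fix a large $\alpha$ and let $n\to\infty$.

*Cost of the two blocks.* All orders are valid for $\mathcal I^*$, so $F(\sigma)=O(n)$ by Proposition 11. Take a schedule of cost at most $F(\sigma)+1$. Since $W_1=0$ and $W_{i+1}\le W_i+1$, the number $\bar w=\max_i\mathbb EW_i$ satisfies $\bar w^2/2\le\sum_i\mathbb EW_i$. Thus $\bar w=O(\sqrt n)$.

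Consider the Bernoulli$(q)$ block, and let $\ell$ be the expected idle time between its first and last jobs. Fix $K$. For each position $i$ in the block other than the first $K$, equation (1) gives
$$W_i\ge\max_{0\le k\le K}\big(S_{i-1}-S_{i-1-k}-(z_i-z_{i-k})\big).$$
Since $z_i=\mathbb EM_i-\mathbb EW_i$, the average of $z_i-z_{i-k}$ over these positions is at most $kd$, where $d=(\ell+\bar w)/(n/2-K)$.

Let $S'$ be a walk with centered Bernoulli$(q)$ steps, and put $\omega_K(d)=\mathbb E\max_{0\le k\le K}(S'_k-kd)$. By Jensen's inequality, the average expected delay over these positions is at least $\omega_K(d)$. The block therefore costs at least
$$(n/2-K)\min_{d\ge0}\big(\alpha d+\omega_K(d)\big)-O(\sqrt n).$$

The functions being minimized are continuous, increase with $K$, and have compact sublevel sets. Their minima therefore converge to $\inf_{d>0}(\alpha d+\omega_\infty(d))$, since $\omega_\infty(0)=\infty$. In Proposition B.3 we have $I\le q+d$, so $\mathbb EI^2\le d(q+d)$ and $\omega_\infty(d)\ge v/(2d)-q/2$. The infimum is thus at least $\frac23\sqrt\alpha-q/2$. Adding the two blocks gives
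$$\liminf_nF(\sigma)/n\ge\tfrac23\sqrt\alpha-\tfrac14.\tag{12}$$

*Cost of alternating.* Book the jobs in pairs with a common appointment time, serving the Bernoulli$(1/3)$ job first. Space the pairs by $1+d$, where $d=2/(3\sqrt\alpha)$. The centered duration of a pair takes the values $-1,0,1$ with probabilities $2/9,5/9,2/9$. The second job waits $1/3$ longer than the first on average. By Proposition B.3, the long-run cost per pair is at most
$$\alpha d+\frac13+\frac4{9d}+d-\frac{\mathbb EI^2}{\mathbb EI}.$$

By the renewal-reward theorem, the last ratio equals $\mathbb EQ_d^2/\mathbb EQ_d$. Here $Q_d$ is the idle time at the first return of the delay to zero. As $d\downarrow0$, $Q_d$ converges almost surely to minus the value of the driftless walk at its first nonpositive position after time zero. This limit is 1 with probability $2/9$ and 0 otherwise. Since $Q_d\le1+d$, the ratio tends to 1. Hence
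$$\limsup_nF^*/n\le\tfrac23\sqrt\alpha-\tfrac13+o(1)\qquad(\alpha\to\infty).$$
Together with (12), this gives $\liminf_nF(\sigma)/F^*\ge1+(\frac18-o(1))/\sqrt\alpha$. ∎

## Appendix B. Useful Theorems and Propositions

**Theorem B.1 (Sakhanenko).** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with variances $v_j$. In each case below, they can be coupled with independent centered Gaussians $\xi'_j$ of the same variances so that $\Gamma=\max_k|\sum_{j\le k}(\xi_j-\xi'_j)|$ satisfies the stated bound.*

*(i) ([16]; see [21, Theorem 1].) If $\mathbb E[|\xi_j|^3e^{|\xi_j|/\tau}]\le\tau v_j$ for all $j$, then $\mathbb Ee^{c\Gamma/\tau}\le1+(\sum_jv_j)^{1/2}/\tau$, where $c>0$ is absolute.*

*(ii) ([17].) If $p>2$, then $\mathbb E\Gamma^p\le C_p\sum_j\mathbb E|\xi_j|^p$.*

**Theorem B.2 (Hardy–Littlewood; [8, Chapter X]).** *For bounded measurable functions $f$ and $g$ on $[0,T)$, we have $\int f^\downarrow g^\uparrow\le\int fg$.*

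**Proposition B.3 ([10]; [3, Chapter X]).** *Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., bounded and centered, with variance $v$, and let $d>0$. The chain $W_1=0$, $W_{i+1}=(W_i+\xi_i-d)^+$ increases stochastically to the law of $W=\sup_{k\ge0}\sum_{i\le k}(\xi_i-d)$, which has finite moments of all orders. The stationary idle time $I=(d-W-\xi)^+$ satisfies*
$$\mathbb EI=d,\qquad 2d\,\mathbb EW=v+d^2-\mathbb EI^2.$$
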